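\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,epigraph}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{openquestion}{Open Question}

\newcommand{\CDI}{\mathsf{CDI}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\price}{\mathsf{price}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathrm{F}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\problembox}[3]{\begin{center}
\begin{tabular}{|lp{0.76\textwidth}|}\hline
\multicolumn{2}{|l|}{\textsc{#1}}\\ \hline
\textbf{Given:} & #2\\ \textbf{Question:} & #3\\ \hline
\end{tabular}\end{center}}

\title{How Many Fake Papers Does It Take to Look Disruptive?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
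\maketitle

\begin{abstract}
Manipulating the consolidation-disruption index (CD index) is known to be NP-hard, but hardness does not tell us how much a manipulator can gain. We determine this for a scholar who adds $k$ fabricated papers with arbitrary reference lists, while existing papers keep theirs. In every citation digraph, the largest total increase of the CD indices of her $n$ papers, counted above zero, equals the largest weight of a subset of them without long chains of self-citations. The permitted length is logarithmic in $k$. Equality holds up to an additive $\eps n$ and a factor, depending only on $\eps$, in that length.

Resistance to fabricated citations is therefore the same thing as depth-robustness of the self-citation digraph. For some portfolios with $O(\log n)$ self-citations per paper, a gain of $\eps n$ takes $2^{\Omega(n)}$ fabricated papers, whatever the manipulator's computing power. For random portfolios with power-law aging and a large constant number of self-citations per paper, exactly one aging exponent gives resistance. Finally, the cost of lifting all papers from below a rational threshold $d$ up to $d$ is governed by the longest chain if $1/2<d<1$, and is NP-hard to approximate within $2^{n^{1-\eps}}$ if $0<d<1/2$.
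\end{abstract}

\epigraph{When a measure becomes a target, it ceases to be a good measure.}{\textit{Marilyn Strathern (1997)}}

\section{Introduction}

Citation indices influence hiring and funding, which gives scholars a reason to inflate them. The most direct method is to post fabricated papers that cite one's own work. Experiments show that such papers get indexed and that citations can be bought~\cite{DRT,ILZR}. The h-index has no defense against this: $n$ fabricated papers give an author of $n$ papers an h-index of $n$.

The CD index of Funk and Owen-Smith~\cite{FO} underlies several prominent studies of scientific progress~\cite{PLF,WWE}. Among the papers that a paper $v$ does not cite, let $n_\F$ cite $v$ but none of its references, let $n_\B$ cite both $v$ and a reference, and let $n_\R$ cite a reference but not $v$. The index of $v$ is
\[
\frac{n_\F-n_\B}{n_\F+n_\B+n_\R}.
\]
A value near $1$ is read as evidence that $v$ has displaced its predecessors.

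Yang~\cite{Yang} asked whether this index resists manipulation, and proved that raising it by merging, adding or deleting papers is NP-hard, and often W[1]-hard, in very restricted cases. These results show that an optimal manipulation can be difficult to find. They do not bound what a manipulator can achieve, and they say nothing about typical instances. They also take the added papers from a given pool, whereas a fabricator writes the reference lists herself.

We give an answer that needs no complexity assumption. Its starting point is that a scholar's papers compete with each other. If her paper $v$ cites her paper $u$, then every fabricated citation of $u$ enters the denominator of $v$. To make both look highly disruptive, she must give $v$ several times as many citations as $u$, so the cost grows geometrically along a chain of self-citations. An obvious strategy is to give up on enough papers to break all long chains, and to promote the others level by level. There are many other strategies, since each fabricated paper can cite any subset of the portfolio and can spread small benefits over many papers. We prove that none of them is substantially better.

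In the following summary, the portfolio has $n$ papers, all with a defined index, and $M$ is the largest of their denominators. The gain of a paper is the increase of its index, counted above zero. Existing papers do not cite fabricated ones.

\begin{enumerate}
\item[(1)] We characterize the largest total gain for every citation digraph and every budget (Theorem~\ref{thm-main}). Up to $\eps n$, it is the largest weight of a subportfolio whose chains have logarithmic length. The upper and lower bounds differ only in the constant in front of the logarithm. Digraphs in which all large subsets contain long chains are called \emph{depth-robust}, and have been studied in circuit complexity and cryptography.

\item[(2)] The same method bounds the sum of the CD indices in an arbitrary citation digraph, over papers whose denominator exceeds their number of references by at least two (Theorem~\ref{thm-law}). For such papers it limits every combination of merging, adding, deleting and fabricating that keeps the members of the portfolio present and distinct.

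\item[(3)] Exponential resistance of an acyclic portfolio is possible with $O(\log n)$ self-citations per paper, and impossible with $o(\log n)$ (Theorem~\ref{thm-sparse}). Suppose next that every paper cites $r$ random earlier ones, choosing age $a$ with probability proportional to $a^{-\gamma}$. For $\gamma\ne1$, $O(M)$ fabricated papers make almost the entire portfolio look almost perfectly disruptive. For $\gamma=1$ and a large constant $r$, even $2^{n^{1-\eta}}$ of them gain almost nothing (Theorem~\ref{thm-random}).

\item[(4)] Yang's objective of lifting all papers to a threshold $d$ has a transition at $d=1/2$ on acyclic instances whose papers all start below $d$. For $1/2<d<1$, the logarithm of the cost is proportional to the length of the longest chain, up to an additive $O(1+\log M)$ (Theorem~\ref{thm-above}). For every rational $0<d<1/2$, it is NP-hard to distinguish cost at most $2n^2$ from cost above $2^{n^{1-\eta}}$ (Theorem~\ref{thm-below}).
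\end{enumerate}

Table~\ref{tab} collects the bounds for particular portfolios. Section~\ref{sec-related} reviews earlier work, and Sections~\ref{sec-prelim} and~\ref{sec-problems} set up the notation and the problems. The characterization is proved in Section~\ref{sec-main}. We apply it to sparse and random portfolios in Section~\ref{sec-random} and to the threshold objective in Section~\ref{sec-threshold}. Section~\ref{sec-conclusion} discusses its limits.

\begin{table}[t]
\centering
\caption{Numbers of fabricated papers for acyclic portfolios and fixed $\eps,\eta\in(0,1)$. ``Suffice'' refers to lifting $(1-\eps)n$ papers to index $1-\eps$, and ``needed'' to gaining more than $\eps n$. The rows for random portfolios hold with high probability.}
\label{tab}
\medskip
\begin{tabular}{|l|l|l|}\hline
self-citation digraph & fabricated papers & \\ \hline
excludes a fixed minor & $O(M)$ suffice & Thm.~\ref{thm-sparse}\\
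at most $rn$ arcs, $r\ge1$ & $M\cdot2^{O(n^{1-\eps/r})}$ suffice & Thm.~\ref{thm-sparse}\\
suitably chosen, outdegree $O(\log n)$ & $2^{\Omega(n)}$ needed & Thm.~\ref{thm-sparse}\\ \hline
random, $\gamma\ne1$, any constant $r$ & $O(M)$ suffice & Thm.~\ref{thm-random}\\
random, $\gamma=1$, constant $r\ge r_0(\eps,\eta)$ & $2^{n^{1-\eta}}$ needed & Thm.~\ref{thm-random}\\ \hline
\end{tabular}
\end{table}

\section{Related Works}
\label{sec-related}

The closest work is that of Yang~\cite{Yang}. It follows studies of merging articles to raise the h-index~\cite{BKNSW,KA} and related indices~\cite{PE}. We know of no earlier bound on the number of fabricated papers that a manipulation of the CD indices of a portfolio requires.

In scientometrics, the term $n_\R$ has been criticized for making the index depend on the length of reference lists and on single highly cited references~\cite{HATWG,PAP}, and a variant without it is in use~\cite{BDTC}. Lin, Li and Wu~\cite{LLW} interpret the index as a competition between a paper and its most cited reference. This is the one-step form of the effect that we follow along chains. Gebhart and Funk~\cite{GF} relate the index to betweenness centrality.

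Our rounding lemma (Lemma~\ref{lem-round}) has two precursors. Simonyi, Tardos and Zsb\'an~\cite{STZ} select colors at random to obtain an independent set from a directed local multicoloring, a notion from~\cite{KPS}. Alon, Cesa-Bianchi, Dekel and Koren~\cite{ACDK} bound a sum of neighborhood ratios by the independence number times a logarithm. Their sum corresponds to fabricated papers with one reference each. We run a random selection at all scales at once, using exponential clocks, a standard rounding device (see, e.g.,~\cite{BNS}). This yields a set without long chains, for which there is a matching strategy in every digraph.

Depth-robust digraphs go back to Erd\H{o}s, Graham and Szemer\'edi~\cite{EGS}. We use results of Valiant~\cite{Val}, Alwen, Blocki and Pietrzak~\cite{ABP}, and Svensson~\cite{Sve} about them. Schnitger~\cite{Sch} constructed sparse digraphs that keep paths of length $n^{1-\eta}$ after a small constant fraction of the arcs is deleted. Cs\'oka and Grabowski~\cite{CG} used an entropy inequality to show that random digraphs with harmonically distributed arc lengths keep paths of length about $n^{0.019}$ after such a deletion of vertices. Lemma~\ref{lem-harmonic} follows their entropy approach. We need, and prove, length $n^{1-\eta}$ inside every set of constant density.

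\section{Preliminaries}
\label{sec-prelim}

We write $[i]=\{1,\dots,i\}$, and $\log$ is the binary logarithm.

\subsection{Citation Digraphs and the CD Index}

We use the definitions of~\cite{Yang}. A citation digraph $D$ is a finite loopless digraph, in which an arc $(v,u)$ means that paper $v$ cites paper $u$. The set of references of $v$ is $\Gamma^+(v)$, and $\Gamma^-(v)$ is the set of papers citing $v$. A paper outside $\Gamma^+(v)\cup\{v\}$ belongs to
\begin{itemize}
\item $N_\F(v)$ if it cites $v$ and no reference of $v$;
\item $N_\B(v)$ if it cites $v$ and some reference of $v$;
\item $N_\R(v)$ if it cites some reference of $v$ but not $v$.
\end{itemize}
Let $n_\F(v),n_\B(v),n_\R(v)$ be the sizes of these sets, and let $m_D(v)$ be their sum. If $m_D(v)\ge1$, put
\[
\CDI_D(v)=\frac{n_\F(v)-n_\B(v)}{m_D(v)},\qquad \CDI^+_D(v)=\max\{\CDI_D(v),0\}.
\]

\subsection{Chains and Shallow Sets}

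A \emph{chain} is a sequence of papers in which each cites the next. Its \emph{length} is its number of terms. Repetitions are allowed, but cannot occur in an acyclic digraph. The \emph{height} of a set $S$ is the supremum of the lengths of the chains inside $S$.

\begin{definition}[Shallow Set]
Let $t\colon J\to[0,\infty)$, where $J\subseteq V(D)$. A set $S\subseteq J$ is \emph{$t$-shallow} if, for every $v\in S$, all chains inside $S$ that end at $v$ have length at most $t(v)$.
\end{definition}

For a constant function $t$, this says that $S$ has height at most $t$. Subsets of $t$-shallow sets are $t$-shallow.

\subsection{Known Results}

The following facts are used only in Sections~\ref{sec-random} and~\ref{sec-threshold}.

\begin{fact}[\cite{AST,LT}]\label{fact-minor}
For every graph $K$ and $\eps>0$ there is a constant $C$ such that every $n$-vertex graph without a $K$-minor has at most $\eps n$ vertices whose deletion leaves components of size at most $C$.
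\end{fact}

\begin{fact}[\cite{Val}]\label{fact-valiant}
Let an acyclic digraph have $e$ arcs and at most $2^b$ vertices, where $b\ge1$ and $0\le s\le b$ are integers. One can delete at most $es/b$ arcs so that the height becomes at most $2^{b-s}$.
\end{fact}

\begin{fact}[{\cite[Theorem~4.1]{ABP}}, with the arcs reversed]\label{fact-abp}
For every $\eps\in(0,1)$ there is a family of $n$-vertex acyclic digraphs of outdegree $O(\log n)$ in which every set of at least $\eps n$ vertices has height at least $\eps n/2$.
\end{fact}

\begin{fact}[\cite{HN}]\label{fact-hn}
For every fixed loopless nonbipartite graph $K$, it is NP-hard to decide whether a given graph has a homomorphism to $K$.
\end{fact}

\begin{fact}[{\cite[Theorem~1.1]{Sve}}]\label{fact-svensson}
Assume the Unique Games Conjecture. For every $\eps\in(0,1)$ there is a constant $t$ such that the following cases are NP-hard to distinguish for an $n$-vertex acyclic digraph: some set of at least $(1-\eps)n$ vertices has height at most $t$; every set of at least $\eps n$ vertices has height at least $n^{1-\eps}$.
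\end{fact}

\section{The Manipulation Problems}
\label{sec-problems}

A \emph{portfolio} is a nonempty set $J\subseteq V(D)$ of papers whose indices are defined. It may belong to a scholar, a department or a journal. The induced digraph $D[J]$ is its \emph{self-citation digraph}. Throughout,
\[
n=|J|,\qquad m(v)=m_D(v),\qquad M=\max_{v\in J}m(v).
\]

A \emph{campaign} is a set $U$ of new papers, each with an arbitrary reference list. Papers of $D$ keep their reference lists, so they cite nothing in $U$. The resulting digraph is denoted by $D+U$. The \emph{gain} of $v\in J$ is
\[
\max\{\CDI_{D+U}(v)-\CDI_D^+(v),\,0\},
\]
and the gain of the campaign is the sum of these values over $J$. Losses are not charged, which only strengthens our upper bounds. If no paper starts with a positive index, then a gain of at most $\eps n$ implies that the mean index of the portfolio ends up at most $\eps$.

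\problembox{CD Index Gain by Fabricating Papers}
{A citation digraph $D$, a portfolio $J$, and an integer $k\ge1$.}
{What is the largest gain $\gain_k(D,J)$ of a campaign of at most $k$ papers?}

The second problem is the paper addition problem of~\cite{Yang} with an unrestricted supply of new citing papers.

\problembox{CD Index Manipulation by Fabricating Papers}
{A citation digraph $D$, a portfolio $J$, and a rational number $d\in(0,1)$.}
{What is the smallest size $\price_d(D,J)$ of a campaign after which all papers of $J$ have index at least $d$?}

\section{Manipulation of Arbitrary Portfolios}
\label{sec-main}

The \emph{weight} of $v\in J$ is $w(v)=1-\CDI^+_D(v)$, the most that $v$ can gain. Let $\beta(t)$ be the largest total weight of a $t$-shallow subset of $J$. If no paper starts with a positive index, $\beta(t)$ is simply the largest size of such a subset. Our main result is the following.

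\begin{theorem}\label{thm-main}
Let $J$ be a portfolio in a citation digraph $D$, let $k\ge1$ be an integer, and let $\eps\in(0,1)$. Define $\ell(v)=\log(1+k/m(v))$ for $v\in J$. Then
\[
\beta\Bigl(\frac{\ell}{\log(10/\eps)}\Bigr)-\eps n\;\le\;\gain_k(D,J)\;\le\;\beta\Bigl(\frac{4\ell}{\eps}\Bigr)+\eps n .
\]
\end{theorem}

The proof needs two lemmas. The first turns a shallow set into a campaign.

\begin{lemma}\label{lem-build}
In the setting of Theorem~\ref{thm-main}, let $S\subseteq J$ be $(\ell/\log(10/\eps))$-shallow. Then some campaign of at most $k$ papers gives every paper of $S$ an index of at least $1-\eps$.
\end{lemma}

\begin{proof}
Put $\rho=10/\eps$. Let $S_i$ consist of those $v\in S$ for which the longest chain inside $S$ ending at $v$ has length $i$. If a paper of $S_i$ cites a paper of $S_j$, then $j>i$. For every nonempty $S_i$, we fabricate a group of $\lfloor x_i\rfloor$ papers with reference list exactly $S_i$, where $x_i=k/(2\rho^{i-1})$. This uses at most $\sum_{i\ge1}x_i\le k$ papers.

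Let $v\in S_i$. Shallowness gives $\rho^i\le1+k/m(v)$. Hence $k/m(v)\ge\rho^i/2$, that is, $m(v)\le4x_i/\rho$. Group $i$ lies in $N_\F(v)$, so the new denominator of $v$ is at least $m(v)+\lfloor x_i\rfloor\ge x_i$. Groups $j<i$ cite neither $v$ nor its references. Groups $j>i$ do not cite $v$, and add at most $x_i/(\rho-1)$ papers to $N_\R(v)$. With the counts taken in $D+U$,
\[
1-\CDI_{D+U}(v)=\frac{2n_\B(v)+n_\R(v)}{m_{D+U}(v)}
\le\frac{2m(v)+x_i/(\rho-1)}{x_i}\le\frac8\rho+\frac1{\rho-1}\le\eps.\qedhere
\]
\end{proof}

The second lemma goes the other way, from an arbitrary set $X$ of citing papers to a shallow set. Given $X$, let $A_v$ be the set of papers in $X$ that cite $v$, and let $C_v$ be the set of papers in $X$ that cite some reference of $v$. Put
\[
a_v=|A_v\setminus C_v|,\qquad c_v=|C_v|.
\]
Observe that $A_u\subseteq C_v$ whenever $v$ cites $u$.

\begin{lemma}\label{lem-round}
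Let $J$ and $X$ be sets of papers in a citation digraph, with $|X|\le k$ and $k\ge1$. Let $\mu\colon J\to(0,\infty)$ and $\delta\in(0,1]$, and put $t(v)=\lceil\delta^{-1}\log(1+k/\mu(v))\rceil$. There is a random $t$-shallow set $S\subseteq J$ such that
\[
\Pr[v\in S]\ge e^{-2\delta}\,\frac{a_v}{\mu(v)+a_v+c_v}\qquad\text{for all }v\in J.
\]
\end{lemma}

\begin{proof}
Give each paper of $X$ an independent exponential random time of rate $1$. For $Y\subseteq X$, let $\tau(Y)$ be the smallest time in $Y$, with $\tau(\emptyset)=\infty$. Thus $\Pr[\tau(Y)>s]=e^{-|Y|s}$. Define
\[
\theta_i=\frac{(1+\delta)^i-1}{k},\qquad\text{so that}\qquad
\theta_0=0,\quad\theta_i=(1+\delta)\theta_{i-1}+\frac\delta k .
\]
If $A_v\ne\emptyset$, the \emph{level} $h(v)$ is the integer $i\ge1$ with $\theta_{i-1}<\tau(A_v)\le\theta_i$. Let
\[
S=\{v\in J: A_v\ne\emptyset,\ h(v)\le t(v),\ \tau(C_v)>\theta_{h(v)}\}.
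\]

Suppose that $v,u\in S$ and that $v$ cites $u$. Then $\tau(A_u)\ge\tau(C_v)>\theta_{h(v)}$, so $h(u)>h(v)$. Levels therefore increase along every chain inside $S$, and such a chain ending at $v$ has length at most $h(v)\le t(v)$. Hence $S$ is $t$-shallow.

Now fix $v\in J$ and write $a,c,\mu$ for $a_v,c_v,\mu(v)$. We may assume $a\ge1$. The variable $\tau=\tau(A_v\setminus C_v)$ is exponential of rate $a$ and is independent of $\tau(C_v)$. Consider the event
\[
\tau\le\frac1\mu\qquad\text{and}\qquad\tau(C_v)>(1+\delta)\tau+\frac\delta k .
\]
On this event $\tau(A_v)=\tau$. Since $(1+\delta)^{1/\delta}\ge2$, we have $\theta_{t(v)}\ge1/\mu$, and so $h(v)\le t(v)$. Moreover,
\[
\theta_{h(v)}=(1+\delta)\theta_{h(v)-1}+\frac\delta k<(1+\delta)\tau+\frac\delta k<\tau(C_v).
\]
Thus the event implies $v\in S$. With $y=a+(1+\delta)c$, its probability is
\[
\int_0^{1/\mu}a e^{-as}\,e^{-c((1+\delta)s+\delta/k)}\,ds
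=e^{-c\delta/k}\,\frac ay\,\bigl(1-e^{-y/\mu}\bigr)\ge e^{-\delta}\,\frac a{y+\mu},
\]
where we used $c\le k$ and $1-e^{-x}\ge x/(1+x)$. The lemma follows from $y+\mu\le e^{\delta}(\mu+a+c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
In the campaign of Lemma~\ref{lem-build}, every $v\in S$ gains at least $w(v)-\eps$. This gives the lower bound.

For the upper bound, let $U$ be a campaign of at most $k$ papers, and define $a_v,c_v$ in $D+U$ with $X=U$. The campaign adds $a_v$ papers to $N_\F(v)$ and $c_v$ papers to $N_\B(v)\cup N_\R(v)$. Old papers keep their types. Hence
\begin{equation}\label{eq-new}
\CDI_{D+U}(v)\le\frac{m(v)\,\CDI_D(v)+a_v}{m(v)+a_v+c_v}.
\end{equation}
Put $x=\CDI^+_D(v)$ and $\sigma_v=a_v/(m(v)+a_v+c_v)$. By~\eqref{eq-new},
\[
\CDI_{D+U}(v)-x\le\frac{a_v-x(a_v+c_v)}{m(v)+a_v+c_v}\le(1-x)\sigma_v .
\]
So $v$ gains at most $w(v)\sigma_v$.

Let $S$ be the random set of Lemma~\ref{lem-round} for $\mu=m$ and $\delta=\eps/2$, and let $J'=\{v\in J:\ell(v)\ge\delta\}$. On $J'$ we have $\lceil\ell/\delta\rceil\le4\ell/\eps$, so $S\cap J'$ always has weight at most $\beta(4\ell/\eps)$. Since $\Pr[v\in S]\ge(1-\eps)\sigma_v\ge\sigma_v-\eps$, a paper $v\in J'$ gains at most $w(v)\Pr[v\in S]+\eps$. A paper $v\in J\setminus J'$ gains at most $\sigma_v\le k/m(v)<2^\delta-1\le\eps$. The total gain is therefore at most the expected weight of $S\cap J'$ plus $\eps n$.
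\end{proof}

We will mostly use the theorem in the following form.

\begin{corollary}\label{cor-height}
Let $J$ be a portfolio, $t\ge0$ and $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] If $S\subseteq J$ has height at most $t$, then a campaign of at most $M(10/\eps)^t$ papers gives every paper of $S$ an index of at least $1-\eps$.
\item[(b)] If every subset of $J$ with at least $\eps n/2$ papers has height greater than $t$, then $\gain_k(D,J)\le\eps n$ whenever $\log(1+k)\le\eps t/8$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $k=\lfloor M(10/\eps)^t\rfloor$. Then $1+k/m(v)\ge(10/\eps)^t$ for all $v\in J$, and Lemma~\ref{lem-build} applies. For (b), use Theorem~\ref{thm-main} with $\eps/2$. As $8\ell/\eps\le t$, we have $\beta(8\ell/\eps)<\eps n/2$.
\end{proof}

This resistance is due to the much criticized term $n_\R$. For the variant $(n_\F-n_\B)/(n_\F+n_\B)$, fabricate for each $v\in J$ a set of $\lceil2M/\eps\rceil$ papers that cite only $v$. These $O(nM/\eps)$ papers lift the whole portfolio to $1-\eps$, whatever its self-citations are.

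Lemma~\ref{lem-round} does not require the papers in $X$ to be fabricated. It therefore also constrains the indices in any citation digraph, however it arose.

\begin{theorem}\label{thm-law}
Let $D$ be a citation digraph with $N$ papers, and let $J$ be a set of papers $v$ satisfying $m_D(v)\ge|\Gamma^+(v)|+2$. Then some $S\subseteq J$ of height at most $\lceil3\log(N+1)\rceil$ satisfies
\[
\sum_{v\in J}\CDI^+_D(v)\le4|S|.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem-round} with $X=V(D)$, $k=N$, $\mu=1$ and $\delta=1/3$. We have $N_\F(v)\subseteq A_v\setminus C_v$. Every paper of $A_v\cup C_v$ outside $\Gamma^+(v)\cup\{v\}$ is counted in $m_D(v)$, so $1+a_v+c_v\le m_D(v)+|\Gamma^+(v)|+2\le2m_D(v)$. Hence
\[
\Pr[v\in S]\ge e^{-2/3}\frac{n_\F(v)}{2m_D(v)}\ge\frac{\CDI^+_D(v)}4 .
\]
Choose an outcome in which $|S|$ is at least its expectation.
\end{proof}

Merging, adding, deleting and fabricating all preserve the chains inside $J$, as long as no member of $J$ is deleted and no two members are merged with each other. Theorem~\ref{thm-law}, applied to the final digraph, then bounds the outcome in terms of the original self-citation digraph, for those papers that satisfy its condition at the end.

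That condition cannot be dropped. Take papers $v_1,\dots,v_n$ and sets $U_1,\dots,U_n$ of $n^2$ papers each. Let the papers of $U_i$ cite only $v_i$, and let $v_i$ cite $v_j$ and all of $U_j$ for every $j<i$. Every $v_i$ then has index at least $(n-1)/(n+1)$, although any $t$ of them form a chain. So a scholar escapes our bounds if she can make her own papers cite the fabricated ones.

\section{Manipulation of Sparse and Random Portfolios}
\label{sec-random}

We first ask how many self-citations are needed for resistance. By Corollary~\ref{cor-height}, known results on long paths settle this. Part~(a) covers, in particular, self-citation digraphs of bounded treewidth.

\begin{theorem}\label{thm-sparse}
Fix $\eps\in(0,1)$. In (a) and (b), let $D[J]$ be acyclic and $n\ge2$.
\begin{enumerate}
\item[(a)] If the underlying graph of $D[J]$ excludes a fixed minor, then $O(M)$ fabricated papers lift at least $(1-\eps)n$ papers to index at least $1-\eps$.
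\item[(b)] If $D[J]$ has at most $rn$ arcs, where $r\ge1$, then $M(10/\eps)^{4n^{1-\eps/r}}$ fabricated papers do the same. For $r=o(\log n)$ this number is $M\cdot2^{o(n)}$.
\item[(c)] There is a family of $n$-vertex acyclic digraphs $G$ of outdegree $O(\log n)$ such that $\gain_k(D,J)\le\eps n$ whenever $D[J]=G$ and $1+k\le2^{\eps^2n/40}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~(a) follows from Fact~\ref{fact-minor} and Corollary~\ref{cor-height}(a). For (b), apply Fact~\ref{fact-valiant} with $b=\lceil\log n\rceil$ and $s=\lfloor\eps b/r\rfloor$, and discard one endpoint of each deleted arc. At most $\eps n$ papers are discarded, and the others have height at most $2^{b-s}\le4n^{1-\eps/r}$. Now use Corollary~\ref{cor-height}(a). For (c), use Fact~\ref{fact-abp} with $\eps/2$, and Corollary~\ref{cor-height}(b) with $t=\eps n/5$.
\end{proof}

The digraphs in (c) are specially designed, so we next consider a simple random model of aging. In $G(n,r,\gamma)$, the papers $1,\dots,n$ appear in this order. Each paper $j\ge2$ makes $r$ draws of an age $a\in[j-1]$, with probability proportional to $a^{-\gamma}$, and cites $j-a$ for each age drawn. All draws are independent. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

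\begin{theorem}\label{thm-random}
Fix $\eps,\eta\in(0,1)$, $\gamma\ge0$ and an integer $r\ge1$, and let $G=G(n,r,\gamma)$. With high probability, the following holds for every citation digraph $D$ and portfolio $J$ with $D[J]=G$.
\begin{enumerate}
\item[(a)] If $\gamma\ne1$, then $O(M)$ fabricated papers lift at least $(1-\eps)n$ papers to index at least $1-\eps$. The implied constant depends only on $\eps$, $\gamma$ and $r$.
\item[(b)] If $\gamma=1$ and $r$ is at least a constant $r_0(\eps,\eta)$, then $\gain_k(D,J)\le\eps n$ for all $k\le2^{n^{1-\eta}}$.
\end{enumerate}
\end{theorem}

When $M$ is polynomial in $n$ and no paper starts with a positive index, Theorem~\ref{thm-sparse}(b) shows that $\eta$ cannot be replaced by $0$ for small $\eps$. Part~(b) rests on the following lemma.

\begin{lemma}\label{lem-harmonic}
Let $\alpha,\zeta\in(0,1)$. For every sufficiently large constant $r$, with high probability every set of at least $\alpha n$ papers of $G(n,r,1)$ has height greater than $n^{1-\zeta}$.
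\end{lemma}

\begin{proof}
Let $n$ be large, and put $L=\lfloor n^{1-\zeta}\rfloor$. A \emph{labeling} consists of a set $S\subseteq[n]$ with $|S|\ge\alpha n$ and a function $h\colon S\to[L]$. A pair $i<j$ in $S$ is a \emph{conflict} if $h(j)\le h(i)$. If $S$ has height at most $L$, label each of its papers by the length of the longest chain inside $S$ that starts there. Then no arc is a conflict. It thus suffices to show that, with high probability, every labeling has a conflict that is an arc.

Let $p(j,i)$ be the probability that a given draw of $j$ selects $i$, and let $\kappa=\alpha^2\zeta^4/1024$.

\begin{claim}\label{claim-conflicts}
For every labeling, the sum of $p(j,i)$ over all conflicts $i<j$ is at least $\kappa n$.
\end{claim}

\begin{proof}
Let $s=|S|$ and $b=\lceil\log n\rceil$. Let $I$ range over the dyadic subintervals of $[2^b]$ of size at least two. Every point lies in exactly $b$ of them, and $\sum_I|I|\le2bn$. For $y\in[L]$, let $s_y$ be the number of papers with label $y$. Let $x_{I,y}$ and $x'_{I,y}$ count these papers in the left and the right half of $I$.

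From $\ln(1+z)\le\sqrt z$ we get
\[
(x+x')\ln(x+x')-x\ln x-x'\ln x'\le2\sqrt{xx'}\qquad(x,x'\ge0),
\]
where $0\ln0=0$. For a fixed label $y$, the left-hand sides summed over $I$ telescope to $s_y\ln s_y$. By convexity, for large $n$,
\[
2\sum_{I,y}\sqrt{x_{I,y}x'_{I,y}}\ge\sum_ys_y\ln s_y\ge s\ln\frac sL\ge s\ln(\alpha n^\zeta)\ge\frac{s\zeta b}2 .
\]
Put $o_I=\sum_y\min\{x_{I,y},x'_{I,y}\}$. Since $\sum_{I,y}\max\{x_{I,y},x'_{I,y}\}\le sb$, the Cauchy--Schwarz inequality gives $\sum_Io_I\ge s\zeta^2b/16$.

For each $I$, choose distinct papers $i_1,\dots,i_{o_I}$ in its left half and distinct papers $j_1,\dots,j_{o_I}$ in its right half such that $h(i_u)=h(j_u)$ and this label is nondecreasing in $u$. For $u\le u'$, the pair $i_{u'}<j_u$ is a conflict. This gives at least $o_I^2/2$ conflicts, and different intervals give different conflicts. Each has probability at least $1/(|I|(1+\ln n))\ge1/(|I|b)$. By Cauchy--Schwarz again, the sum in the claim is at least
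\[
\frac1{2b}\sum_I\frac{o_I^2}{|I|}\ge\frac{(\sum_Io_I)^2}{4b^2n}\ge\frac{s^2\zeta^4}{1024\,n}\ge\kappa n.\qedhere
\]
\end{proof}

There are too many labelings for a direct union bound, so we use the double sampling method of Vapnik and Chervonenkis~\cite{VC}. Pair each original draw with an independent second draw of the same paper. Let $\mathcal E$ be the event that some labeling has no conflict among the original draws. Let $\mathcal E'$ be the event that some such labeling also has at least $\kappa rn/2$ conflicts among the second draws, counted with multiplicity. For a fixed labeling, this count is a sum of independent indicators, with mean at least $\kappa rn$ by Claim~\ref{claim-conflicts}. By Chebyshev's inequality it reaches half its mean with probability at least $1/2$. Hence $\Pr[\mathcal E]\le2\Pr[\mathcal E']$.

The distribution of all draws is unchanged if we swap the two members of each pair according to independent fair coins. Fix the draws, and let only the coins be random. Let $Q$ be the undirected graph on $[n]$ formed by all draws. It has at most $2rn$ edges. A labeling witnesses $\mathcal E'$ only if at least $\kappa rn/2$ pairs of draws contain exactly one conflict and all these conflicts land in second position. This has probability at most $2^{-\kappa rn/2}$.

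Whether a labeling is a witness depends only on the coins and on which edges of $Q$ are conflicts. To count these edge sets, extend $h$ by zero outside $S$, and order $[n]$ by increasing label, breaking ties by decreasing number. A pair $i<j$ in $S$ is a conflict exactly when $j$ precedes $i$. So the edge set is determined by $S$ and an acyclic orientation of $Q$. An acyclic orientation is determined by its outdegrees (cf.~\cite{MT}): if another orientation had the same outdegrees, the arcs on which the two differ would contain a directed cycle. There are thus at most $\prod_i(\deg_Q(i)+1)\le(4r+1)^n$ acyclic orientations. Altogether,
\[
\Pr[\mathcal E]\le2\cdot2^n(4r+1)^n\,2^{-\kappa rn/2},
\]
which tends to zero once $\kappa r/2>\log(8r+2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-random}]
For (b), apply Lemma~\ref{lem-harmonic} with $\alpha=\eps/2$ and $\zeta=\eta/2$. For large $n$ we have $\log(1+k)\le n^{1-\eta}+1\le\eps n^{1-\eta/2}/8$, so Corollary~\ref{cor-height}(b) applies.

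For (a), we discard some papers so that the rest has bounded height. Whether a paper is discarded will depend only on its own draws, and the expected number discarded will be at most $\eps n/2+O(1)$. By Chebyshev's inequality, at most $\eps n$ papers are then discarded with high probability, and Corollary~\ref{cor-height}(a) completes the proof.
\begin{description}
\item[Case 1:] $\gamma>1$. Split $[n]$ into consecutive blocks of $L$ papers, the last possibly shorter, and discard each paper that cites outside its block. The $x$th paper of a block is discarded with probability at most $r\sum_{a\ge x}a^{-\gamma}$. This tends to zero as $x\to\infty$, so its average over $x\in[L]$ is at most $\eps/2$ for a suitable constant $L$. The remaining set has height at most $L$.

\item[Case 2:] $\gamma<1$. Discard all papers $j\le\eps n/4+1$, and all papers that draw an age of at most $\theta n$. For $j>\eps n/4+1$, a draw is that small with probability at most
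\[
\frac{(\theta n)^{1-\gamma}/(1-\gamma)}{(j-1)^{1-\gamma}}\le\frac{(4\theta/\eps)^{1-\gamma}}{1-\gamma}.
\]
This is at most $\eps/(4r)$ for a suitable constant $\theta>0$. The remaining set has height at most $1+1/\theta$.\qedhere
\end{description}
\end{proof}

\section{Manipulation to a Common Threshold}
\label{sec-threshold}

We now require every paper of the portfolio to reach index $d$. Above $1/2$, the price is governed by the height, which can be computed in linear time.

\begin{theorem}\label{thm-above}
Let $1/2<d<1$. Suppose that $D[J]$ is acyclic of height $H$, and that every paper of $J$ has index below $d$ in $D$. Then
\[
\Bigl(\frac d{1-d}\Bigr)^{H-1}\le\price_d(D,J)\le M\Bigl(\frac{10}{1-d}\Bigr)^{H}.
\]
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{cor-height}(a) with $S=J$ and $\eps=1-d$. In a successful campaign, \eqref{eq-new} and $\CDI_D(v)<d$ give $a_v>d(a_v+c_v)$ for every $v\in J$. Thus $a_v\ge1$ and $a_v>\frac d{1-d}c_v$. If $v$ cites $u$, then $c_v\ge a_u$. The first paper $v$ of a longest chain therefore has $a_v\ge(d/(1-d))^{H-1}$.
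\end{proof}

The upper bound holds for every $d\in(0,1)$, so the price of an acyclic portfolio is always at most $M\cdot2^{O(n)}$. Below $1/2$, little more than this can be said in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm-below}
For every rational $d\in(0,1/2)$ and every $\eta\in(0,1)$, it is NP-hard to distinguish between
\[
\price_d(D,J)\le2n^2\qquad\text{and}\qquad\price_d(D,J)>2^{n^{1-\eta}}.
\]
This holds even if $D$ is acyclic with $n+2$ papers, and no paper of $J$ has a positive index in $D$.
\end{theorem}

\begin{proof}
Write $d=p/q$ with positive integers $p,q$, so that $q\ge2p+1$. Let $K$ be the circular clique on $\mathbb Z_q$, in which $i$ and $j$ are adjacent if $(j-i)\bmod q\in\{p,\dots,q-p\}$. Put $I_i=\{i,\dots,i+p-1\}$. Two vertices $i,j$ are adjacent exactly when $I_i\cap I_j=\emptyset$. The following claim is Katona's circle argument~\cite{Kat}.

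\begin{claim}\label{claim-circle}
Independent sets of $K$ have size at most $p$, and those of size $p$ are of the form $I_i$.
\end{claim}

\begin{proof}
By rotation, assume that the independent set $Y$ contains $0$. Then $Y\subseteq\{1-p,\dots,p-1\}$. For each $j\in[p-1]$, it contains at most one of $j$ and $j-p$, so $|Y|\le p$. If $|Y|=p$, it contains exactly one of them. In that case, if $j-p\in Y$ and $j\le p-2$, then $j+1\notin Y$, because $p+1\le q-p$. Hence $j+1-p\in Y$. It follows that $Y$ consists of $p$ consecutive residues.
\end{proof}

Since $p<q/2$, the graph $K$ is not bipartite. We reduce from the problem of deciding whether a graph $G$ with $\nu\ge1$ vertices has a homomorphism to $K$ (Fact~\ref{fact-hn}).

\begin{description}
\item[Auxiliary graph $G'$.] The vertex set is $V(G)\times\mathbb Z_q$, of size $g=q\nu\ge3$. We join $(x,i)$ to $(x,j)$ if $i,j$ are adjacent in $K$, and $(x,i)$ to $(x',i)$ if $x,x'$ are adjacent in $G$.
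\item[Portfolio $J$.] Let $T=g^{\lceil7/\eta\rceil}$ and $J=V(G')\times[T]$, so that $n=gT$. The paper $(u,s)$ cites $(u',s')$ if $u,u'$ are adjacent in $G'$ and $s'<s$. A similar layering is used in~\cite{Sve}.
\item[Citation digraph $D$.] We add two papers $y$ and $z$, and let all papers of $J\cup\{z\}$ cite $y$.
\end{description}
The construction takes polynomial time, and $D$ is acyclic. For $v\in J$ we have $z\in N_\R(v)$ and $N_\F(v)=\emptyset$. Hence $1\le m(v)\le n$ and $\CDI_D(v)\le0$.

$(\Rightarrow)$ Let $\varphi$ be a homomorphism from $G$ to $K$. Then $\psi(x,i)=\varphi(x)+i$ is a homomorphism from $G'$ to $K$. For each $(i,s')\in\mathbb Z_q\times[T]$, fabricate a group of $2n$ papers that cite exactly those $(u,s)$ with $i\in I_{\psi(u)}$ and $s\ge s'$. This uses $2nqT\le2n^2$ papers.

The paper $(u,s)$ is cited by exactly $ps$ groups. A group $(i,s')$ that cites one of its references has $i\notin I_{\psi(u)}$ and $s'\le s-1$. There are at most $(q-p)(s-1)$ such groups, and none of them cites $(u,s)$. The new index of $(u,s)$ is therefore at least
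\[
\frac{2nps-n}{n+2nps+2n(q-p)(s-1)}=\frac{2ps-1}{2qs-2(q-p)+1}\ge\frac pq .
\]
The last inequality is equivalent to $2p(q-p)\ge p+q$, which holds because $p(q-p)\ge q-p$ and $p(q-p)\ge2p$.

$(\Leftarrow)$ We argue by contraposition, and assume that $G$ has no homomorphism to $K$. By Claim~\ref{claim-circle}, an independent set of $G'$ with at least $p\nu$ vertices would meet each fiber $\{x\}\times\mathbb Z_q$ in a set $\{x\}\times I_{\varphi(x)}$. Adjacent vertices of $G$ would receive disjoint intervals, so $\varphi$ would be a homomorphism. Hence independent sets of $G'$ have at most $p\nu-1$ vertices.

Let $S\subseteq J$ have height at most $t$. For an edge $uu'$ of $G'$, there are at most $t$ values $s$ such that both $(u,s)$ and $(u',s)$ lie in $S$. Indeed, alternating between $u$ and $u'$ along these values, in decreasing order, gives a chain. Remove one of the two papers for every such edge and value. What remains in each layer $V(G')\times\{s\}$ is independent in $G'$. Thus
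\[
|S|\le(p\nu-1)T+g^2t/2 .
\]

A campaign of $k$ papers that lifts all of $J$ to $d$ gains at least $dn=p\nu T$. Apply Theorem~\ref{thm-main} with $\eps=1/(2g)$, for which $\eps n=T/2$ and $4\ell/\eps\le8g\log(1+k)$. We obtain
\[
p\nu T\le(p\nu-1)T+4g^3\log(1+k)+T/2 .
\]
So $\log(1+k)\ge T/(8g^3)=n/(8g^4)$. Since $n^\eta\ge g^7\ge27g^4$, this is at least $3n^{1-\eta}$, and therefore $k>2^{n^{1-\eta}}$.
\end{proof}

\begin{openquestion}
How well can $\log\price_{1/2}(D,J)$ be approximated in polynomial time on acyclic instances whose papers all start below $1/2$?
\end{openquestion}

If a few papers may be left behind, the Unique Games Conjecture gives a gap that is nearly maximal in the index and in the budget at the same time.

\begin{corollary}
Assume the Unique Games Conjecture, and fix $\eps\in(0,1/4)$. On acyclic instances, the following cases are NP-hard to distinguish:
\begin{itemize}
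\item $O(n)$ fabricated papers lift at least $(1-\eps)n$ papers to index at least $1-\eps$;
\item no campaign of at most $2^{n^{1-\eps}}$ papers lifts the mean index of $J$ above $\eps$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $D[J]$ be an instance of Fact~\ref{fact-svensson} for $\eps/2$, where we may assume that $n$ is large. Add $y$ and $z$ as in the preceding proof, so that $M\le n$ and no paper of $J$ has a positive index. The first case follows from Corollary~\ref{cor-height}(a). The second follows from Corollary~\ref{cor-height}(b) with $t=n^{1-\eps/2}-1$.
\end{proof}

\section{Concluding Remarks}
\label{sec-conclusion}

The resistance of the CD index to fabricated citations is governed by the chains of self-citations in the portfolio. Where few papers have to be given up to break all long chains, manipulation is cheap. Where every large subportfolio contains a long chain, any appreciable gain takes a number of papers exponential in the length of that chain.

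This protection has clear limits. It concerns portfolios, and a single paper can always be lifted to $1-\eps$ with $O(M/\eps)$ fabricated papers. It also presumes that the reference lists of the portfolio are already fixed. The proof of Theorem~\ref{thm-main} works unchanged for the convention that counts only papers published after the focal paper, provided that the campaign postdates the portfolio and all of it is counted. It does not cover a scholar who interleaves fabrication with publication. Our constants are large, and we make no claim about whether the index measures what it is meant to measure.

We close with three directions.
\begin{itemize}
\item Theorem~\ref{thm-main} turns the robustness of a real portfolio into a question about its self-citation digraph and its current citation counts. How depth-robust are the portfolios of actual authors and journals?
\item What is the smallest $r$ for which harmonic aging forces a superpolynomial campaign to lift almost all papers close to $1$?
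\item Is there a natural measure of disruption that stays resistant when the scholar also controls her own reference lists?
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{ACDK} N.~Alon, N.~Cesa-Bianchi, O.~Dekel, T.~Koren. Online learning with feedback graphs: Beyond bandits. COLT 2015.
\bibitem{AST} N.~Alon, P.~Seymour, R.~Thomas. A separator theorem for nonplanar graphs. J.~Amer. Math. Soc. 3 (1990).
\bibitem{ABP} J.~Alwen, J.~Blocki, K.~Pietrzak. Sustained space complexity. EUROCRYPT 2018. Numbering as in arXiv:1705.05313.
\bibitem{BKNSW} R.~van Bevern, C.~Komusiewicz, R.~Niedermeier, M.~Sorge, T.~Walsh. H-index manipulation by merging articles: Models, theory, and experiments. Artif. Intell. 240 (2016).
\bibitem{BDTC} L.~Bornmann, S.~Devarakonda, A.~Tekles, G.~Chacko. Are disruption index indicators convergently valid? Quant. Sci. Stud. 1 (2020).
\bibitem{BNS} N.~Buchbinder, J.~Naor, R.~Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. STOC 2013.
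\bibitem{CG} E.~Cs\'oka, \L.~Grabowski. On directed analogues of expander and hyperfinite graph sequences. arXiv:2008.08680.
\bibitem{DRT} E.~Delgado L\'opez-C\'ozar, N.~Robinson-Garc\'ia, D.~Torres-Salinas. The Google Scholar experiment: How to index false papers and manipulate bibliometric indicators. arXiv:1309.2413.
\bibitem{EGS} P.~Erd\H{o}s, R.~L.~Graham, E.~Szemer\'edi. On sparse graphs with dense long paths. Comput. Math. Appl. 1 (1975).
\bibitem{FO} R.~J.~Funk, J.~Owen-Smith. A dynamic network measure of technological change. Manag. Sci. 63 (2017).
\bibitem{GF} T.~Gebhart, R.~Funk. A mathematical framework for citation disruption. arXiv:2308.16363.
\bibitem{HN} P.~Hell, J.~Ne\v{s}et\v{r}il. On the complexity of $H$-coloring. J.~Combin. Theory Ser.~B 48 (1990).
\bibitem{HATWG} V.~Holst, A.~Algaba, F.~Tori, S.~Wenmackers, V.~Ginis. The disruption index measures reference counts, not breakthroughs. arXiv:2612.11597.
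\bibitem{ILZR} H.~Ibrahim, F.~Liu, Y.~Zaki, T.~Rahwan. Google Scholar is manipulatable. arXiv:2402.04607.
\bibitem{Kat} G.~O.~H.~Katona. A simple proof of the Erd\H{o}s--Chao Ko--Rado theorem. J.~Combin. Theory Ser.~B 13 (1972).
\bibitem{KA} B.~de Keijzer, K.~R.~Apt. The H-index can be easily manipulated. arXiv:1304.2557.
\bibitem{KPS} J.~K\"orner, C.~Pilotto, G.~Simonyi. Local chromatic number and Sperner capacity. J.~Combin. Theory Ser.~B 95 (2005).
\bibitem{LLW} Y.~Lin, L.~Li, L.~Wu. The disruption index measures displacement between a paper and its most cited reference. arXiv:2504.04677.
\bibitem{LT} R.~J.~Lipton, R.~E.~Tarjan. Applications of a planar separator theorem. SIAM J.~Comput. 9 (1980).
\bibitem{MT} U.~Manber, M.~Tompa. The effect of number of Hamiltonian paths on the complexity of a vertex-coloring problem. SIAM J.~Comput. 13 (1984).
\bibitem{PLF} M.~Park, E.~Leahey, R.~J.~Funk. Papers and patents are becoming less disruptive over time. Nature 613 (2023).
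\bibitem{PE} C.~Pavlou, E.~Elkind. Manipulating citation indices in a social context. AAMAS 2016.
\bibitem{PAP} A.~M.~Petersen, F.~Arroyave, F.~Pammolli. The disruption index is biased by citation inflation. arXiv:2306.01949.
\bibitem{Sch} G.~Schnitger. On depth-reduction and grates. FOCS 1983.
\bibitem{STZ} G.~Simonyi, G.~Tardos, A.~Zsb\'an. Relations between the local chromatic number and its directed version. arXiv:1305.7473.
\bibitem{Sve} O.~Svensson. Hardness of vertex deletion and project scheduling. Theory Comput. 9 (2013). Numbering as in arXiv:1206.3408.
\bibitem{Val} L.~G.~Valiant. Graph-theoretic arguments in low-level complexity. MFCS 1977.
\bibitem{VC} V.~N.~Vapnik, A.~Ya.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. 16 (1971).
\bibitem{WWE} L.~Wu, D.~Wang, J.~A.~Evans. Large teams develop and small teams disrupt science and technology. Nature 566 (2019).
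\bibitem{Yang} Y.~Yang. How hard is it to impact the impact of your paper? arXiv:2607.22737. Preliminary version in IJCAI 2024.
\end{thebibliography}

\end{document}
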